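\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\bud}{\mathrm{bud}}
\newcommand{\nul}{\mathrm{null}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\detlb}{\mathrm{detlb}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{The Oracle Complexity of Fairness Elicitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

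\begin{document}
\maketitle

\begin{abstract}
We study the problem, introduced by Jung, Kearns, Neel, Roth, Stapleton and Wu, of finding the most accurate randomized classifier that respects pairwise fairness judgments collected from stakeholders. On $n$ examples, their algorithm reaches accuracy $\eps$ with $O(\eps^{-4}\log n)$ calls to a cost-sensitive classification oracle. Standard refinements of multiplicative weights bring this down to $\tilde O(\eps^{-2})$. We show that for hypothesis classes of VC dimension $d$ the optimal number of calls is $\Theta(\eps^{-2d/(d+1)})$, with absolute constants in both directions and no dependence on $n$. The upper bound comes from a deterministic, polynomial-time cutting-plane method whose rate is governed by the subdeterminants of the oracle's answers. At the price of one logarithmic factor, it also meets the budget on fairness violations exactly.
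\end{abstract}

\section{Introduction}

Much of the algorithmic work on fair classification proceeds by reduction \cite{ABDLW,KNRW,JKNRSW}. The constrained problem is written as a zero-sum game. One player prices the constraints with a no-regret algorithm, and the other answers by calling an ordinary learning procedure, the \emph{oracle}. Jung et al.\ \cite{JKNRSW} showed that this works even when the constraints have no analytic description and are simply elicited from people, one pair of individuals at a time. We begin from two observations about their reduction:
\begin{enumerate}
\item Each oracle call trains a model, and the output is a mixture of these models. The number of calls therefore governs both the cost of training and the size of what is deployed.
\item The no-regret player treats the oracle's answers as arbitrary vectors. Yet generalization already requires them to come from a class of bounded VC dimension.
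\end{enumerate}

In such a class, a long list of classifiers must contain many near-repetitions. A player who remembers earlier answers can partly anticipate later ones, and might converge faster than the $1/\sqrt T$ rate of no-regret learning. We show that this is possible for every VC class, and we determine the best rate.

\subsection{Results}

\paragraph{Our Model}
We use the model of \cite{JKNRSW}. Stakeholders see $m$ ordered pairs from a sample of $n$ individuals and mark those in which the second individual should fare at least as well as the first. A randomized classifier may violate each judgment by $\gamma$ for free. Violations beyond $\gamma$ are charged to a budget $\eta$. An \emph{$(\eps,\zeta)$-solution} has error within $\eps$ of the constrained optimum, and is feasible once $\gamma$ is raised by $\eps$ and $\eta$ by $\zeta$. The main theorem of \cite{JKNRSW} (their Theorem~3.1, with $\nu=\eps/2$, $C_\lambda=2/\eps$ and $C_\tau=2/\zeta$) finds one with $O(\eps^{-4}\log n+\eps^{-2}\zeta^{-2})$ calls.

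\paragraph{Our Theoretical Results}
Theorem~\ref{thm:main} gives the upper bounds in the following table, and Theorem~\ref{thm:lower} gives the lower bounds. All hidden constants are absolute.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\hline
 & $(\eps,\eps)$-solution & $(\eps,0)$-solution\\
\hline
Jung et al.\ \cite{JKNRSW} & $O(\eps^{-4}\log n)$ & not covered\\
Multiplicative weights for feasibility \cite{PST,AHK} & $\tilde O(\eps^{-2})$ & $\tilde O(\eps^{-2})$\\
This paper, upper bound & $O(\eps^{-2d/(d+1)})$ & $O(\eps^{-2d/(d+1)}\log 2m)$\\
This paper, lower bound & $\Omega(\eps^{-2d/(d+1)})$ & $\Omega(\eps^{-2d/(d+1)})$\\
\hline
\end{tabular}
\end{center}
The algorithm is not told $d$. Its core (Theorem~\ref{thm:cut}) applies to general zero-sum games. For example, it yields a boosting algorithm that outputs a large-margin weighted vote and, for each fixed $d$, makes polynomially fewer weak-learner calls than the AdaBoost bound (Corollary~\ref{cor:boost}). We also record a generalization bound, proved by standard tools, which lowers the sample size required in \cite{JKNRSW} from $\tilde O(d/\eps^4)$ to $O(d/\eps^2)$.

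\paragraph{Limitations}
The results concern rates. Our constants are very large, each round solves convex programs, and we report no experiments. We do not know whether the logarithm in the last column is necessary.

\subsection{Related Work}

The reduction of \cite{JKNRSW}, like those of \cite{ABDLW,KNRW}, rests on the dynamics of Freund and Schapire \cite{FS}. Later work studies pairwise fairness feedback in online models \cite{BJW,Bec}. We know of no paper that improves the batch oracle bound of \cite{JKNRSW}. However, treating the objective as one more constraint is a standard device \cite{PST,AHK} and gives $\tilde O(\eps^{-2})$, so we regard that as the bound to beat. For unstructured problems the exponent $2$ is optimal \cite{KY}.

The exponent $2d/(d+1)$ is familiar from theorems on the \emph{existence} of sparse approximations \cite{MWW,Mak}. Reis and Rothvoss \cite{RR} sparsify convex combinations efficiently using discrepancy, but they start from an explicit combination, and finding one is our whole task. Two algorithmic results are closest to ours. Siegel and Xu \cite{SX} show that the orthogonal greedy algorithm beats the $1/\sqrt T$ rate in Hilbert space for dictionaries of small entropy. Its output is a signed combination whose coefficients need not stay bounded, so it does not define a randomized classifier. Alon, Gonen, Hazan and Moran \cite{AGHM} boost a VC class with edge $\beta$ in $\tilde O(1/\beta)$ calls by giving up weighted votes. They also show that weighted votes of halfspaces in $\mathbb R^d$ need $\tilde\Omega_d(\beta^{-2d/(d+1)})$ calls. See \cite{CLZ} for recent work in their model. Our lower bound is a counting argument in the spirit of \cite{AGHM,Vij}, on an instance chosen so that nothing is lost in $d$ or in logarithms.

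Our method borrows several ideas. The volumetric barrier, and its combination with the logarithmic barrier, are due to Vaidya \cite{Vai}. Hybrid or regularized versions appear in \cite{LSW,JOG,AllDim}. Maximizing over weights inside a log-determinant barrier is an idea of Lee and Sidford \cite{LS}. Entropy projection onto all past constraints comes from totally corrective boosting \cite{WLR}. The determinant parameter is that of Lov\'asz, Spencer and Vesztergombi \cite{LSV}, and reaching it through the Cauchy--Binet formula follows Matou\v{s}ek \cite{Mat}. Our contribution is a potential that couples the barrier to relative entropy, together with an analysis in which the dimension does not appear.

\section{Problem Formulation}

Let $S=\{(x_i,y_i)\}_{i=1}^n$ be a sample in $\cX\times\{0,1\}$. Let $\cH$ be a class of functions $\cX\to\{0,1\}$ that contains a constant function and has VC dimension at most $d$, where $d\ge1$. For a distribution $D\in\Delta\cH$, put $p_D(x)=\E_{h\sim D}[h(x)]$ and $\err(D,S)=\frac1n\sum_i\Pr_{h\sim D}[h(x_i)\ne y_i]$.

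The stakeholders see a list $A$ of $m$ ordered pairs $e=(i,j)\in[n]^2$. We allow repetitions, and sums over $A$ count them. A fraction $\hat w_e\in[0,1]$ of the stakeholders ask that $x_j$ fare at least as well as $x_i$. Write $\bar w_e=\hat w_e/m$. Given $\gamma\in[0,1]$ and $\eta\ge0$, the \emph{Fair ERM} problem is
\begin{align*}
\OPT=\min_{D\in\Delta\cH,\ \alpha\ge0}\quad&\err(D,S)\\
\text{subject to}\quad&p_D(x_i)-p_D(x_j)\le\alpha_{ij}+\gamma\qquad\text{for all }(i,j)\in[n]^2,\\
&\textstyle\sum_{e\in A}\bar w_e\alpha_e\le\eta.
\end{align*}
The constant classifier is feasible. The minimum is attained because $\cH$ labels $S$ in finitely many ways. All numerical inputs are rational.

\begin{definition}
A pair $(D,\alpha)\in\Delta\cH\times[0,1]^{n^2}$ is an \emph{$(\eps,\zeta)$-solution} if
\[
\err(D,S)\le\OPT+\eps,\qquad p_D(x_i)-p_D(x_j)\le\alpha_{ij}+\gamma+\eps\ \ \text{for all }i,j,\qquad\sum_{e\in A}\bar w_e\alpha_e\le\eta+\zeta.
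\]
\end{definition}
In particular, when $\eta=0$ an $(\eps,0)$-solution honors every elicited judgment to within $\gamma+\eps$.

\subsection{Fairness Loss}
For out-of-sample statements, $S$ is drawn i.i.d.\ from a distribution $\cP$, and $\hat w_{(i,j)}=w(x_i,x_j)$ for a fixed function $w:\cX^2\to[0,1]$. The fairness loss of $D$ on a pair is
\[
\Pi_D(x,x')=w(x,x')\max\{0,\ p_D(x)-p_D(x')-\gamma\}.
\]
We write $\Pi_D(A)$ for its average over $A$, and $\Pi_D(\cP)$ for its expectation on two independent draws from $\cP$.

\subsection{Cost-sensitive Classification}
Given real costs $(c_i^0,c_i^1)_{i=1}^n$, a cost-sensitive classification (CSC) oracle returns some $h\in\cH$ minimizing $\sum_ic_i^{h(x_i)}$. Algorithms reach $\cH$ only through this oracle. Their output is thus a mixture of the oracle's answers and the constant classifier.

\section{Empirical Risk Minimization}\label{sec:erm}

This section proves the main theorem.

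\begin{theorem}\label{thm:main}
There are an absolute constant $C$ and a deterministic algorithm with the following guarantee. Given $\eps\in(0,1)$ and $\zeta\in[0,\eps]$, the algorithm outputs an $(\eps,\zeta)$-solution after at most
\[
C\,\eps^{-2d/(d+1)}\ln(4\rho)
\]
CSC oracle calls, where $\rho=\min\{m,\eps/\zeta\}$ and $\rho=m$ if $\zeta=0$. It runs in time polynomial in the input length and $1/\eps$, and it does not need to know $d$.
\end{theorem}

\subsection{Outline of the Solution}

We reduce Fair ERM to the following \emph{cutting game}. Let $I$ be a set of $N$ coordinates. Let $K$ be a polytope inside the probability simplex on $I$, given by linear inequalities and containing a strictly positive point. In round $t$ the dual player names $q^t\in K$, and the primal player answers with $u^t\in[-1,1]^I$. A point $\lambda\in K$ \emph{$\theta$-survives} a set of rounds if
\[
\ip{\lambda-q^t}{u^t}\ge\theta\qquad\text{for every round $t$ in the set.}
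\]

In our application $q^t$ prices the constraints, and $u^t$ records the violations of the oracle's answer. A survivor is a price vector under which every classifier found so far does badly. Once there are no survivors, the minimax theorem provides one mixture of those classifiers that does well under all prices.

The dual player thus has no need for low regret. It only has to eliminate survivors, and the speed at which it can do so depends on the matrix $U$ with rows $u^t$ through
\[
\detlb(U)=\max\Big\{1,\ \max_{k\ge1}\ \max_{|R|=|J|=k}|\det U_{R,J}|^{1/k}\Big\}.
\]
Here $U_{R,J}$ is the submatrix with rows $R$ and columns $J$. Section~\ref{sec:primal} describes the primal player and shows that $T$ of its answers have $\detlb(U)=O(T^{1/2-1/(2d)})$. Section~\ref{sec:dual} gives a dual strategy that achieves $\theta=O(\detlb(U)/T)$. Section~\ref{sec:guarantee} combines the two.

\subsection{The Primal Player's Best Response}\label{sec:primal}

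Let $E$ consist of the entries $e$ of $A$ with $\hat w_e>0$. If $E$ is empty then one oracle call solves the problem, so assume it is not. Add three coordinates to form $I=E\cup\{\err,\bud,\nul\}$, and let
\begin{equation}\label{eq:K}
K=\Big\{\lambda\in\mathbb R_{\ge0}^I:\ \textstyle\sum_i\lambda_i=1,\ \ \eta\lambda_e\le\bar w_e\lambda_\bud\text{ for all }e\in E\Big\}.
\end{equation}
Taking all $\lambda_e$ small gives a strictly positive point of $K$. For $h\in\cH$ and $v\in[0,1]$, define $u(h,v)\in[-1,1]^I$ by
\[
u_\err=\frac{\err(h,S)-v}2,\qquad u_{(i,j)}=\frac{h(x_i)-h(x_j)-\gamma}2,\qquad u_\bud=-\frac12,\qquad u_\nul=0.
\]
The number $v$ stands in for the unknown $\OPT$. Choosing it afresh in each round avoids a binary search.

\begin{algorithm}[ht]
\caption{Best Response, $\textsc{Best}(q)$}
\begin{algorithmic}
\For{$i=1,\dots,n$}
\State $c_i^0=q_\err\,y_i/n$
\State $c_i^1=q_\err(1-y_i)/n+\sum_{e=(i,\cdot)\in E}q_e-\sum_{e=(\cdot,i)\in E}q_e$
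\EndFor
\State Let $h$ be the oracle's answer on these costs
\State Let $v$ be the least number in $[0,1]$ with $\ip q{u(h,v)}\le0$
\State \textbf{Output:} $h$, $v$ and $u(h,v)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:best}
For every $q\in K$, the number $v$ in $\textsc{Best}(q)$ exists and is at most $\OPT$.
\end{lemma}
\begin{proof}
The total cost of a classifier $h'$ is $2\ip q{u(h',\OPT)}$ plus a term that does not depend on $h'$. So if $(D^*,\alpha^*)$ is optimal for Fair ERM, then
\[
2\ip q{u(h,\OPT)}\le2\E_{h'\sim D^*}\ip q{u(h',\OPT)}\le\sum_{e\in E}q_e\alpha_e^*-q_\bud.
\]
If $\eta=0$, then $\alpha^*$ vanishes on $E$. If $\eta>0$, then $\sum_eq_e\alpha_e^*\le(q_\bud/\eta)\sum_e\bar w_e\alpha_e^*\le q_\bud$. In both cases $\ip q{u(h,\OPT)}\le0$.
\end{proof}

The next lemma is the only place where the upper bound uses VC dimension. It relies on Haussler's packing bound \cite{Hau}: if $j$ functions in $\cH$ pairwise disagree with probability at least $\delta\in(0,1]$ under some distribution, then $j\le\ee(d+1)(2\ee/\delta)^d$. Since $\ee(d+1)\le(2\ee)^d$ and $4\ee^2<30$, this gives
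\begin{equation}\label{eq:haussler}
\delta\le30\,j^{-1/d}.
\end{equation}

\begin{lemma}\label{lem:det}
Let $h^1,\dots,h^T\in\cH$, and let $U$ be a matrix with $T$ rows and entries in $[-1,1]$. Suppose that each column has the form
\[
t\mapsto\tau_0+\tfrac12\big(\tau h^t(x)+\tau'h^t(x')\big),\qquad x,x'\in\cX,\quad\tau_0\in\mathbb R,\quad\tau,\tau'\in[-1,1],
\]
except for at most one column, whose entries lie in $[-\frac12,\frac12]$. Then $\detlb(U)\le10\,T^{(d-1)/(2d)}$. In particular this holds for any $T$ answers of \textsc{Best}.
\end{lemma}
\begin{proof}
Fix a $k\times k$ submatrix. List the points $x,x'$ of each of its columns, using two arbitrary points for the exceptional column. Define the distance between two classifiers as the fraction of these $2k$ entries on which they disagree. Two rows whose classifiers are at distance $\delta$ differ by a vector of squared length at most $k\delta+1$.

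Order the $k$ rows greedily, each time taking one whose classifier is farthest from the set already taken. For $j\ge2$ let $\delta_j$ be that distance at step $j$. The $\delta_j$ do not increase, so the first $j$ classifiers are pairwise at distance at least $\delta_j$. By \eqref{eq:haussler}, $\delta_j\le30j^{-1/d}$.

For $j=k,k-1,\dots,2$, subtract from row $j$ the earlier row whose classifier is nearest. The determinant does not change. Row $j$ now has squared length at most $30kj^{-1/d}+1\le31kj^{-1/d}$, and this also holds for $j=1$. Hadamard's inequality and $k!\ge(k/\ee)^k$ bound the squared determinant by
\[
(31k)^k(k!)^{-1/d}\le\big(31\ee\,k^{1-1/d}\big)^k\le\big(100\,T^{1-1/d}\big)^k.\qedhere
\]
\end{proof}

\subsection{The Dual Player's Cutting-plane Updates}\label{sec:dual}

In this subsection $K$ is any polytope allowed in the cutting game, and the answers $u^t$ may be chosen by an adaptive adversary. For nonnegative vectors we write
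\[
\KL(\lambda\|\mu)=\sum_i\Big(\lambda_i\ln\frac{\lambda_i}{\mu_i}-\lambda_i+\mu_i\Big)\ge0.
\]

Fix an integer $T\ge10$ and a strictly positive distribution $\pi$ on $I$. Set
\[
a=T/10,\qquad\kappa=2^{28},\qquad\cM=\prod_{i\in I}[\pi_i,1].
\]
After round $j$ the dual player chooses an offset $b_j>0$, which defines the slack
\[
s_j(\lambda)=b_j+\ip{\lambda-q^j}{u^j}.
\]
Let $K_t=\{\lambda\in K:s_j(\lambda)>0\text{ for all }j\le t\}$. For $\lambda\in K_t$ and $\mu\in\cM$, define
\begin{align*}
H_t(\lambda,\mu)&=a\,\diag(\mu)^{-1}+\sum_{j\le t}\frac{u^j(u^j)^\top}{s_j(\lambda)^2},\qquad\qquad V_t(\lambda,\mu)=\ln\frac{\det H_t(\lambda,\mu)}{\det(a\,\diag(\mu)^{-1})},\\
\Psi_t(\lambda,\mu)&=2a\,\KL(\lambda\|\pi)-a\,\KL(\lambda\|\mu)-\sum_{j\le t}\ln\frac{s_j(\lambda)}{b_j}+\kappa V_t(\lambda,\mu).
\end{align*}
Finally put
\[
F_t(\lambda)=\max_{\mu\in\cM}\Psi_t(\lambda,\mu),\qquad\Phi_t=\inf_{\lambda\in K_t}F_t(\lambda).
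\]

The role of $\mu$ is as follows. The Hessian of the entropy term suggests taking $\mu=\lambda$, but $V_t$ would then no longer be convex in $\lambda$. Maximizing over a separate $\mu$ preserves convexity. It also lets the analysis raise $\mu$ on light coordinates, where entropy is far from quadratic.

\begin{algorithm}[ht]
\caption{Cutting-plane Updates, $\textsc{Cut}(K,\pi,T)$}
\begin{algorithmic}
\For{$t=1,\dots,T$}
\State Play some $q^t\in K$ within $\ell_1$ distance $T^{-2}$ of the minimizer of $F_{t-1}$
\State Receive $u^t$
\State For each power of two $b\in[2T^{-2},8]$, estimate to within $1/4$ the value of $\Phi_t$ when $b_t=b$
\State Let $b_t$ be a choice with the largest estimate
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:cut}
Let $U$ be the matrix of answers received by $\textsc{Cut}(K,\pi,T)$, and let $\theta\ge20\kappa\,\detlb(U)/T$. Then no $\lambda\in K$ with $\KL(\lambda\|\pi)\le2$ $\theta$-survives all $T$ rounds.
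\end{theorem}

We prove this through three lemmas. The first describes the saddle point of $\Psi_t$. The second shows that a survivor keeps $\Phi_t$ below $T$. The third shows that a survivor forces $\Phi_t$ to rise in every round. Let $\varphi(x)=x-\ln(1+x)$ for $x>-1$.

\begin{lemma}\label{lem:saddle}
Suppose $K_t\ne\emptyset$. Then $F_t$ has a unique minimizer $\bar\lambda$, which is strictly positive. There is $\bar\mu\in\cM$ with $\bar\mu\ge\bar\lambda$ coordinatewise such that, for all $\lambda\in K_t$,
\begin{equation}\label{eq:growth}
\Psi_t(\lambda,\bar\mu)\ge\Phi_t+B(\lambda),\qquad\text{where}\quad B(\lambda)=a\,\KL(\lambda\|\bar\lambda)+\sum_{j\le t}\varphi\Big(\frac{s_j(\lambda)}{s_j(\bar\lambda)}-1\Big).
\end{equation}
\end{lemma}
\begin{proof}
Let $G$ be the matrix with rows $u^j/s_j(\lambda)$ for $j\le t$. Sylvester's identity, the expansion in principal minors and the Cauchy--Binet formula give
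\begin{equation}\label{eq:cb}
\ee^{V_t(\lambda,\mu)}=\det\big(\mathrm{Id}+a^{-1}G\,\diag(\mu)\,G^\top\big)=\sum_{\substack{R\subseteq[t],\ J\subseteq I\\|R|=|J|}}\frac{(\det U_{R,J})^2}{a^{|R|}}\prod_{i\in J}\mu_i\prod_{j\in R}s_j(\lambda)^{-2},
\end{equation}
where the empty term is $1$. The middle expression shows that $V_t$ is nonnegative, concave in $\mu$ and nondecreasing in each $\mu_i$. The last expression writes $V_t$ as a log-sum-exp of convex functions of $\lambda$, so $V_t$ is convex in $\lambda$. It follows that $\Psi_t$ is concave in $\mu$, with
\begin{equation}\label{eq:dmu}
\partial\Psi_t/\partial\mu_i\ge a(\lambda_i/\mu_i-1).
\end{equation}
As a function of $\lambda$, it is the sum of a smooth convex function and
\[
g(\lambda)=a\sum_i\lambda_i\ln\lambda_i-\sum_{j\le t}\ln s_j(\lambda).
\]

Taking $\mu=\pi$ shows that
\begin{equation}\label{eq:coercive}
F_t(\lambda)\ge-\sum_{j\le t}\ln\big(s_j(\lambda)/b_j\big).
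\end{equation}
The slacks are bounded above, so the continuous function $F_t$ tends to infinity when any slack tends to zero. It therefore has a minimizer $\bar\lambda$. Since $\cM$ is compact, Sion's minimax theorem \cite{Sion} gives $\bar\mu\in\cM$ with $\inf_\lambda\Psi_t(\lambda,\bar\mu)=\Phi_t$. Then $\Phi_t\le\Psi_t(\bar\lambda,\bar\mu)\le F_t(\bar\lambda)=\Phi_t$. Hence $\bar\lambda$ minimizes $\Psi_t(\cdot,\bar\mu)$ and $\bar\mu$ maximizes $\Psi_t(\bar\lambda,\cdot)$.

If $\bar\mu_i<\bar\lambda_i$, then $\bar\mu_i<1$, and by \eqref{eq:dmu} raising $\bar\mu_i$ would increase $\Psi_t$. So $\bar\mu\ge\bar\lambda$. The set $K_t$ is nonempty and relatively open in $K$, so it contains a strictly positive point. If $\bar\lambda$ had a zero coordinate, the derivative of $\Psi_t(\cdot,\bar\mu)$ from $\bar\lambda$ toward that point would be $-\infty$. So $\bar\lambda$ is strictly positive.

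By first-order optimality, $\Psi_t(\lambda,\bar\mu)-\Phi_t$ is at least the Bregman divergence of $\Psi_t(\cdot,\bar\mu)$ between $\lambda$ and $\bar\lambda$. This is at least the Bregman divergence of $g$, which equals $B(\lambda)$. Uniqueness follows from \eqref{eq:growth}.
\end{proof}

For every candidate offset $b$ in round $t+1$, the minimizer $\bar\lambda$ of $F_t$ satisfies
\begin{equation}\label{eq:nonempty}
s_{t+1}(\bar\lambda)\ge b-T^{-2}\ge b/2.
\end{equation}
By induction every $K_t$ is nonempty, and \textsc{Cut} is well defined. Also $\Phi_0\ge0$ by \eqref{eq:coercive}.

For the next two lemmas, let $\theta$ be as in Theorem~\ref{thm:cut}. Suppose that some $\lambda^*\in K$ has $\KL(\lambda^*\|\pi)\le2$ and $\theta$-survives all $T$ rounds.

\begin{lemma}\label{lem:survivor}
For $0\le t\le T$ we have $\lambda^*\in K_t$ and $F_t(\lambda^*)<T$.
\end{lemma}
\begin{proof}
We have $s_j(\lambda^*)\ge b_j+\theta$. So $\lambda^*\in K_t$, and each term $-\ln(s_j(\lambda^*)/b_j)$ is negative. Fix $\mu\in\cM$ and let $M=\sum_i\mu_i$. In \eqref{eq:cb} there are at most $T^k/k!$ sets $R$ of size $k$, and $\sum_{|J|=k}\prod_{i\in J}\mu_i\le M^k/k!$. Hence
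\[
\ee^{V_t(\lambda^*,\mu)}\le\sum_{k\ge0}\frac{z^{2k}}{(k!)^2}\le\ee^{2z},\qquad\text{where}\quad z=\frac{\detlb(U)}\theta\sqrt{\frac{TM}a}\le\frac a{2\kappa}\sqrt{10M}.
\]
The log-sum inequality gives $\KL(\lambda^*\|\mu)\ge M-1-\ln M\ge M/2-\ln2$. Since $\sqrt{10M}-M/2\le5$,
\[
\Psi_t(\lambda^*,\mu)\le a\big(4+\ln2-M/2+\sqrt{10M}\big)\le(9+\ln2)\,a<T.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:progress}
If $t<T$ and $\Phi_t\ge0$, then $\Phi_{t+1}\ge\Phi_t+1$.
\end{lemma}
\begin{proof}
The offset chosen by \textsc{Cut} is within $1/2$ of the best in value. It therefore suffices to exhibit one candidate $b$ for which $\Phi_{t+1}\ge\Phi_t+3/2$. Take $\bar\lambda,\bar\mu,B$ from Lemma~\ref{lem:saddle}, and write $q=q^{t+1}$ and $u=u^{t+1}$.

\emph{Choice of the offset.} The set $\{\lambda\in K_t:B(\lambda)\le1\}$ is compact and contains $\bar\lambda$. Let $\lambda^\circ$ maximize $\ip\lambda u$ on it, and put
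\[
\delta=\lambda^\circ-\bar\lambda,\qquad\omega=\ip\delta u\in[0,2].
\]
The function $B$ is convex and vanishes at $\bar\lambda$. Shrinking $\lambda$ toward $\bar\lambda$ therefore shows that
\begin{equation}\label{eq:width}
\ip{\lambda-\bar\lambda}u\le\omega\max\{1,B(\lambda)\}\qquad\text{for all }\lambda\in K_t.
\end{equation}
By \eqref{eq:growth} and Lemma~\ref{lem:survivor}, $B(\lambda^*)<T$. Also $\ip{\lambda^*-\bar\lambda}u\ge\theta-T^{-2}\ge1/T$. So \eqref{eq:width} gives $\omega\ge T^{-2}$. Let $b$ be the power of two in $[2\omega,4\omega)$, which is then one of the candidates. Since $|\ip{\bar\lambda-q}u|\le T^{-2}\le\omega$, this choice gives
\begin{equation}\label{eq:slack}
s_{t+1}(\lambda)\le b+\omega+\omega(1+B(\lambda))\le b\,\big(2+B(\lambda)/2\big).
\end{equation}

\emph{Choice of the weights.} Define $\mu'\in\cM$ by $\mu_i'=\max\{\bar\mu_i,\lambda_i^\circ/2\}$. Let $k_i$ be the $i$th summand of $\KL(\lambda^\circ\|\bar\lambda)$. By Taylor's theorem, $k_i\ge\delta_i^2/(2\max\{\lambda_i^\circ,\bar\lambda_i\})$. We claim that
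\begin{equation}\label{eq:weights}
\mu_i'-\bar\mu_i\le k_i\qquad\text{and}\qquad\delta_i^2/\mu_i'\le4k_i.
\end{equation}
For the first, suppose $\mu_i'>\bar\mu_i$. Then $\lambda_i^\circ>2\bar\lambda_i$, so $k_i\ge\delta_i^2/(2\lambda_i^\circ)\ge\lambda_i^\circ/2-\bar\lambda_i\ge\mu_i'-\bar\mu_i$. The second holds because $\mu_i'\ge\frac12\max\{\lambda_i^\circ,\bar\lambda_i\}$.

By \eqref{eq:dmu}, passing from $\bar\mu$ to $\mu'$ lowers $\Psi_t$ by at most $a\sum_ik_i\le B(\lambda^\circ)\le1$. Hence
\begin{equation}\label{eq:old}
\Psi_t(\lambda,\mu')\ge\Phi_t+B(\lambda)-1\qquad\text{for all }\lambda\in K_t.
\end{equation}

\emph{Growth of the determinant.} Let $\xi_j=\ip\delta{u^j}/s_j(\bar\lambda)$, so that $B(\lambda^\circ)=a\sum_ik_i+\sum_j\varphi(\xi_j)\le1$. Since $\varphi(3)>1$, every $\xi_j$ is at most $3$. The formula $\varphi(x)=\int_0^x\frac y{1+y}\,dy$ then gives $\xi_j^2\le8\varphi(\xi_j)$.

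Now fix any $\lambda\in K_{t+1}$ and abbreviate $B=B(\lambda)$. From $\varphi(r-1)\ge-1-\ln r$ we get $s_j(\bar\lambda)/s_j(\lambda)\le\ee^{B+1}$ for all $j\le t$. Together with \eqref{eq:weights}, this yields
\[
\delta^\top H_t(\lambda,\mu')\,\delta\le4a\sum_ik_i+8\ee^{2B+2}\sum_{j\le t}\varphi(\xi_j)\le8\ee^{2B+2}.
\]
By Cauchy--Schwarz, $u^\top H_t(\lambda,\mu')^{-1}u\ge\omega^2/(8\ee^{2B+2})$. The matrix determinant lemma, \eqref{eq:slack} and $b<4\omega$ now give
\[
V_{t+1}(\lambda,\mu')-V_t(\lambda,\mu')=\ln\Big(1+\frac{u^\top H_t(\lambda,\mu')^{-1}u}{s_{t+1}(\lambda)^2}\Big)\ge\ln\Big(1+\frac{\ee^{-2B-2}}{128\,(2+B/2)^2}\Big).
\]

\emph{Conclusion.} Combining the last display with \eqref{eq:slack} and \eqref{eq:old},
\[
F_{t+1}(\lambda)-\Phi_t\ge\Big[B-1-\ln(2+B/2)\Big]+\kappa\ln\Big(1+\frac{\ee^{-2B-2}}{128\,(2+B/2)^2}\Big).
\]
The bracket is increasing in $B\ge0$. If $B\ge4$, it is at least $3-\ln4>3/2$. If $B<4$, it is at least $-1-\ln2>-1.7$. In that case $\ee^{10}<2^{15}$ shows that the last term is at least $2^{28}\ln(1+2^{-26})>3.9$. Either way, $F_{t+1}(\lambda)\ge\Phi_t+3/2$.
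\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cut}]
If a survivor $\lambda^*$ existed, then $\Phi_0\ge0$ and Lemma~\ref{lem:progress} would give $\Phi_T\ge T$. But Lemma~\ref{lem:survivor} gives $\Phi_T\le F_T(\lambda^*)<T$.
\end{proof}

To eliminate points farther from $\pi$, we restart from the nearest survivor.

\begin{algorithm}[ht]
\caption{Restarted Updates, $\textsc{Phases}(K,\pi,T,L,\theta)$}
\begin{algorithmic}
\For{$\ell=0,\dots,L-1$}
\State Let $P_\ell$ be the set of points of $K$ that $\theta$-survive all rounds so far, and stop if it is empty
\State Let $\nu^\ell$ be the minimizer of $\KL(\cdot\|\pi)$ on $P_\ell$
\State Compute a distribution $\hat\nu$ with $\|\hat\nu-\nu^\ell\|_\infty\le1/N$, and set $\pi_i^\ell=(\hat\nu_i+1/N)/2$
\State Run $\textsc{Cut}(K,\pi^\ell,T)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:phases}
Suppose that in each phase the matrix $U$ of answers satisfies $20\kappa\,\detlb(U)/T\le\theta$. Then no $\lambda\in K$ with $\KL(\lambda\|\pi)\le L$ $\theta$-survives all rounds of \textsc{Phases}.
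\end{lemma}
\begin{proof}
Define $P_L$ and $\nu^L$ in the same way after the last phase. We may assume $P_L\ne\emptyset$. The point $\nu^{\ell+1}$ survives phase $\ell$, so $\KL(\nu^{\ell+1}\|\pi^\ell)>2$ by Theorem~\ref{thm:cut}. Since $\pi^\ell\ge\nu^\ell/2$, we get $\KL(\nu^{\ell+1}\|\nu^\ell)>2-\ln2>1$. The point $\nu^{\ell+1}$ lies in the closed convex set $P_\ell$, so the Pythagorean inequality for entropy projections \cite{Csi} gives
\[
\KL(\nu^{\ell+1}\|\pi)\ge\KL(\nu^{\ell+1}\|\nu^\ell)+\KL(\nu^\ell\|\pi).
\]
Summing over $\ell$ shows that $\KL(\nu^L\|\pi)>L$.
\end{proof}

\subsection{The Final Guarantee}\label{sec:guarantee}

Return to the polytope \eqref{eq:K}. Let $\pi$ give mass $1/4$ to each of $\err,\bud,\nul$ and mass $1/(4|E|)$ to each $e\in E$. Let
\[
K^\rho=\{\lambda\in K:\lambda_e\le\rho/m\text{ for all }e\in E\}.
\]
Since $\rho\ge1$, each $\lambda\in K^\rho$ satisfies $\lambda\le4\rho\pi$, and so $\KL(\lambda\|\pi)\le\ln(4\rho)$.

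\begin{algorithm}[ht]
\caption{Fair ERM}\label{alg:main}
\begin{algorithmic}
\For{$T=16,32,64,\dots$}
\State Run $\textsc{Phases}(K,\pi,T,\lceil\ln4\rho\rceil,\eps/4)$, answering each $q^t$ with $(h^t,v^t,u^t)=\textsc{Best}(q^t)$
\State Find a distribution $\sigma$ on the rounds that minimizes $\max_{\lambda\in K^\rho}\ip\lambda{\sum_t\sigma_tu^t}$
\If{the minimum is at most $\eps/4$}
\State Let $D$ choose $h^t$ with probability $\sigma_t$
\State Set $\alpha_{ij}=\max\{0,\ p_D(x_i)-p_D(x_j)-\gamma-\eps\}$ for all $i,j$
\State \Return $(D,\alpha)$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Number of calls.} Suppose $T\ge T_0:=(800\kappa/\eps)^{2d/(d+1)}$. By Lemma~\ref{lem:det}, every phase has
\[
20\kappa\,\detlb(U)/T\le200\kappa\,T^{-(d+1)/(2d)}\le\eps/4.
\]
By Lemma~\ref{lem:phases}, for each $\lambda\in K^\rho$ there is a round $t$ with $\ip\lambda{u^t}<\ip{q^t}{u^t}+\eps/4\le\eps/4$. By the minimax theorem, the test in Algorithm~\ref{alg:main} succeeds. So the algorithm stops with $T<2T_0$, after at most $4T_0\lceil\ln4\rho\rceil$ calls in all. This is the claimed bound, since $T_0\le(800\kappa)^2\eps^{-2d/(d+1)}$.

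\emph{Error.} Suppose the test succeeds, and let $\bar u=\sum_t\sigma_tu^t$. The point mass on $\err$ lies in $K^\rho$. Hence $\err(D,S)\le\sum_t\sigma_tv^t+\eps/2$, which is at most $\OPT+\eps$ by Lemma~\ref{lem:best}.

\emph{Fairness.} The pairwise inequalities hold by the definition of $\alpha$, and $\alpha\in[0,1]^{n^2}$. For $e=(i,j)\in E$ let $r_e=p_D(x_i)-p_D(x_j)-\gamma=2\bar u_e$. Let $W=\{e\in E:r_e>\eps\}$ and $\bar w(W)=\sum_{e\in W}\bar w_e$. Suppose the budget inequality fails, that is,
\begin{equation}\label{eq:fail}
\sum_{e\in W}\bar w_e(r_e-\eps)>\eta+\zeta.
\end{equation}
Then $\bar w(W)>\eta$, because $r_e\le1$. Put $Z=\bar w(W)+\zeta/\eps>0$. Define $\lambda$ by
\[
\lambda_e=\frac{\bar w_e}{2Z}\quad(e\in W),\qquad\lambda_\bud=\frac\eta{2Z}.
\]
These numbers sum to at most $1$, and we put the remaining mass on $\nul$. Then $\lambda\in K$. Each $\lambda_e$ is at most $1$, and at most $\eps/(\zeta m)$ if $\zeta>0$, so $\lambda\in K^\rho$. But \eqref{eq:fail} gives
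\[
\ip\lambda{\bar u}=\frac{\sum_{e\in W}\bar w_er_e-\eta}{4Z}>\frac{\eps\,\bar w(W)+\zeta}{4Z}=\frac\eps4,
\]
which contradicts the test. The running time is verified in Appendix~\ref{app:time}.
\end{proof}

The same argument applies to boosting, where the classical bound is $O(\beta^{-2}\log n)$ calls.

\begin{corollary}\label{cor:boost}
Let $n\ge2$ and $\beta\in(0,1]$. Suppose that, given any distribution $q$ on $S$, a weak learner returns $h\in\cH$ with $\sum_iq_i(2y_i-1)(2h(x_i)-1)\ge\beta$. Then in polynomial time, and with $O(\beta^{-2d/(d+1)}\log n)$ calls, one can find $D\in\Delta\cH$ with $(2y_i-1)(2p_D(x_i)-1)\ge\beta/2$ for every $i$.
\end{corollary}
\begin{proof}
Let $K$ be the simplex on $[n]$ and $\pi$ the uniform distribution. Take $L=\lceil\ln n\rceil$, $\theta=\beta/4$ and $T=\lceil(800\kappa/\beta)^{2d/(d+1)}\rceil$. Answer $q^t$ with $u_i^t=\frac12\big(\beta-(2y_i-1)(2h^t(x_i)-1)\big)$, so that $\ip{q^t}{u^t}\le0$. Lemma~\ref{lem:det} applies with $x=x'=x_i$. Lemma~\ref{lem:phases} and the minimax theorem give a mixture of the $u^t$ with every coordinate at most $\beta/4$, which linear programming finds.
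\end{proof}

\section{A Matching Lower Bound}

We now show that the rate of Theorem~\ref{thm:main} cannot be improved. The obstruction is the size of the output, so it also applies to randomized algorithms and to algorithms with unlimited running time.

\begin{theorem}\label{thm:lower}
For every $d\ge1$ and $\eps\in(0,1/500)$ there is a Fair ERM instance with one stakeholder, $\eta=0$ and VC dimension at most $d$, in which every $(\eps,\eps)$-solution has more than $10^{-7}\eps^{-2d/(d+1)}$ nonconstant classifiers in its support. Finding such a solution therefore requires that many oracle calls.
\end{theorem}

We use the following case of the theorem of Batson, Spielman and Srivastava \cite[Theorem~3.1]{BSS}. Suppose $g_f\in\mathbb R^k$ are vectors for which $\sum_fg_fg_f^\top$ is a positive multiple of the identity. Then there are weights $s_f\ge0$, at most $4k$ of them nonzero, with $\mathrm{Id}\preceq\sum_fs_fg_fg_f^\top\preceq9\,\mathrm{Id}$.

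\begin{proof}
\emph{The individuals.} Let $\gamma=100\eps$ and $\xi=(5\gamma)^{-2/(d+1)}>1$. Let $Q$ be the power of two in $[\xi,2\xi)$. Choose $Z\subseteq\mathbb F_Q^{d-1}$ with $|Z|=\lceil\xi^{d-1}\rceil\le2\xi^{d-1}$. The sample contains each point of $\cX=Z\times\mathbb F_Q$ once. Because the field has characteristic two, $\cX$ splits into pairs $\{(z,y),(z,y+1)\}$. Their number is $k=|Z|Q/2\ge\xi^d/2$. Name the two members of pair $e$ as $x_e^+$ and $x_e^-$. The list $A$ contains both orientations of every pair, each with $\hat w=1$. Thus $n=m=2k$.

\emph{The class.} For each of the $Q^d$ affine maps $f:\mathbb F_Q^{d-1}\to\mathbb F_Q$, let $h_f(z,y)$ be $1$ if $f(z)=y$ and $0$ otherwise. Define $g_f\in\mathbb R^k$ by $g_f(e)=h_f(x_e^+)-h_f(x_e^-)$. Then
\[
\|g_f\|_2^2=|Z|,\qquad g_{f+1}=-g_f,\qquad\sum_fg_fg_f^\top=2Q^{d-1}\,\mathrm{Id}.
\]
To check the off-diagonal entries of the last identity, consider two distinct pairs. If they lie over the same $z$, no $g_f$ is nonzero on both. If they lie over $z\ne z'$, then $f(z)$ and $f(z')$ are independent and uniform for a uniformly random $f$.

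Take weights $s_f$ as above, with support $\mathcal F$, and let $\Sigma=\sum_fs_fg_fg_f^\top$. Taking traces gives $\sum_fs_f\le9k/|Z|=9Q/2$. Let $\cH$ consist of the zero function and all $h_f$ and $h_{f+1}$ with $f\in\mathcal F$.

The affine maps form a space of dimension $d$. So among any $d+1$ points $(z_i,y_i)$ there is one for which the functional $f\mapsto f(z_i)$ is a linear combination of those of the others. All members of $\cH$ that equal $1$ on the other $d$ points then agree on this one. Hence $\cH$ has VC dimension at most $d$.

\emph{The optimum.} For $r\in\{\pm1\}^k$, give $(x_e^+,x_e^-)$ the labels $(1,0)$ if $r_e=1$ and $(0,1)$ otherwise. Writing $g_D(e)=p_D(x_e^+)-p_D(x_e^-)$, we have
\[
\err(D,S)=\frac12-\frac{\ip r{g_D}}{2k}.
\]
Let $c_f=\gamma s_f\ip{g_f}{\Sigma^{-1}r}$. Then $\sum_fc_fg_f=\gamma r$, and by Cauchy--Schwarz,
\[
\sum_f|c_f|\le\gamma\Big(\sum_fs_f\Big)^{1/2}\big(r^\top\Sigma^{-1}r\big)^{1/2}\le\gamma\sqrt{9Qk/2}\le\gamma\sqrt{18\,\xi^{d+1}}<1.
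\]
Put mass $|c_f|$ on $h_f$ if $c_f>0$ and on $h_{f+1}$ if $c_f<0$, and put the rest on the zero function. This $D$ has $g_D=\gamma r$, so it is feasible with $\alpha_e=0$ for all $e\in A$. Thus $\OPT\le(1-\gamma)/2$ for every $r$.

\emph{A solution nearly determines $r$.} Let $(D,\alpha)$ be an $(\eps,\eps)$-solution. The error guarantee says that the numbers $r_eg_D(e)$ average at least $\gamma-2\eps$. Let $\alpha_e$ be the slack variable of the orientation of pair $e$ that lists the positively labeled member first. The budget guarantee says that these $k$ numbers average at most $2\eps$. So the numbers
\[
\gamma+\eps+\alpha_e-r_eg_D(e)
\]
are nonnegative and average at most $5\eps=\gamma/20$. By Markov's inequality, $r_eg_D(e)\le0$ for at most $k/20$ pairs. The sets $\{e:r_e=1\}$ and $\{e:g_D(e)>0\}$ therefore differ in at most $k/20$ elements.

\emph{Counting.} We count the vectors $r$ that admit a solution with at most $k/20$ nonconstant classifiers. The entropy bound on binomial sums gives
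\[
\sum_{i\le k/20}\binom{4k}i\le2^{0.39k},\qquad\sum_{i\le k/20}\binom ki\le2^{0.29k}.
\]
For such a solution, $g_D$ lies in the span of at most $k/20$ of the vectors $g_f$ with $f\in\mathcal F$. There are at most $2^{0.39k}$ such spans. As $g$ ranges over one of them, the sets $\{e:g(e)>0\}$ form a family whose VC dimension is at most the dimension of the span. By Sauer's lemma this family has at most $2^{0.29k}$ members. Each member is within distance $k/20$ of at most $2^{0.29k}$ sets.

At most $2^{0.97k}<2^k$ vectors $r$ are counted. For any other $r$, every solution uses more than
\[
k/20\ge\tfrac1{40}(500\eps)^{-2d/(d+1)}\ge10^{-7}\eps^{-2d/(d+1)}
\]
nonconstant classifiers.
\end{proof}

\section{Generalization}

To use Theorem~\ref{thm:main} one needs to know how small an $\eps$ the sample can support. Theorem~4.1 of \cite{JKNRSW} bounds the deviation of the fairness loss by $\eps$ once $n$ and $m$ are of order $d/\eps^4$, up to logarithms. Rademacher averages, which Rothblum and Yona \cite{RY} used for metric fairness, give the usual parametric rate. We claim no novelty for the method, and we defer the proof to Appendix~\ref{app:gen}. The usual measurability conventions apply.

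\begin{theorem}\label{thm:gen}
Let $S\sim\cP^n$ with $n\ge2$, and let $A$ consist of $m$ independent uniform draws from $[n]^2$. There is an absolute constant $C$ such that, with probability at least $1-\delta$,
\[
\sup_{D\in\Delta\cH}\big|\Pi_D(A)-\Pi_D(\cP)\big|\le C\sqrt{\frac{d+\ln(2/\delta)}{\min\{n,m\}}}.
\]
\end{theorem}

To see what the two theorems give together, let $m\ge n>d$ and take $\eps=\zeta$ of order $\sqrt{d/n}$. Every $(\eps,\eps)$-solution has $\Pi_D(A)\le\eta+2\eps$. So for fixed $\delta$, the output of Algorithm~\ref{alg:main} has true fairness loss at most $\eta+O(\sqrt{d/n})$. By the standard VC bound, its true error is at most $\OPT+O(\sqrt{d/n})$. The algorithm makes $O((n/d)^{d/(d+1)})$ oracle calls, which is sublinear in the sample size. At the same accuracy, the bound of \cite{JKNRSW} is $O((n/d)^2\log n)$.

\appendix

\section{Omitted details in Section~\ref{sec:erm}}\label{app:time}

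We check that Algorithm~\ref{alg:main} runs in polynomial time. It has $T=O(\eps^{-2})$ and $N\le m+3$, and every call to \textsc{Cut} has a prior with entries at least $1/(2N)$. The analysis above already allows for the numerical errors stated in the algorithms.

First, the minimizer of $F_t$ is not too close to the boundary of $K_t$. We have $\Phi_0\le2a\ln(2N)$. Since $a\ge1$ and $\mu\le1$, we have $H_t\succeq\mathrm{Id}$, so $u^\top H_t^{-1}u\le N$. Evaluate $F_{t+1}$ at the minimizer of $F_t$ and use \eqref{eq:nonempty}. For every candidate offset this gives
\[
\Phi_{t+1}\le\Phi_t+\ln2+\kappa\ln(1+NT^4).
\]
Thus every $\Phi_t$ is polynomially bounded. On $K$ we have $s_j/b_j\le1+T^2$. By \eqref{eq:coercive}, all slacks at the minimizer are therefore at least $2^{-P}$, for an explicit polynomial $P$ in $N$ and $T$.

We may then minimize $F_t$ over the rational polytope $\{\lambda\in K:s_j(\lambda)\ge2^{-P}\text{ for all }j\le t\}$. On this polytope $F_t$ is convex and polynomially bounded. Evaluating it means maximizing an explicit smooth concave function over a box. The ellipsoid method \cite[Chapter~4]{GLS}, run in the affine hull of the feasible set, solves both the inner and the outer problem to additive error $\delta$ in time polynomial in the data and $\log(1/\delta)$. This provides the estimates of $\Phi_t$. It also provides the next query: by \eqref{eq:growth} and Pinsker's inequality, a point with $F_t\le\Phi_t+T^{-4}/8$ is within $\ell_1$ distance $T^{-2}/2$ of the minimizer.

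To keep bit lengths from growing across rounds, write this point as a convex combination of at most $N$ vertices of $K$. Round the coefficients to a grid of inverse-polynomial mesh, moving the point by at most $T^{-2}/2$. The resulting query has length polynomial in the description of $K$ and in $\log T$. The answers of \textsc{Best} then have polynomial length as well.

The distribution $\hat\nu$ in \textsc{Phases} is found by minimizing $\KL(\cdot\|\pi)$ over the explicit polytope $P_\ell$ and rounding to a grid. The Pythagorean and Pinsker inequalities convert error in value into distance from $\nu^\ell$. Finally, dualizing the maximum over $K^\rho$ turns the search for $\sigma$ into one linear program of polynomial size.

\section{Omitted proof of Theorem~\ref{thm:gen}}\label{app:gen}

Fix $k$ pairs $(x_i,x_i')$ and let $\sigma_1,\dots,\sigma_k$ be independent random signs. Each map $z\mapsto w(x_i,x_i')\max\{0,z-\gamma\}$ is $1$-Lipschitz and vanishes at $0$. The contraction inequality \cite[Theorem~4.12]{LT} and the linearity of $p_D$ in $D$ give
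\[
\E_\sigma\sup_{D}\Big|\frac1k\sum_i\sigma_i\Pi_D(x_i,x_i')\Big|\le2\E_\sigma\sup_{h\in\cH}\Big|\frac1k\sum_i\sigma_i\big(h(x_i)-h(x_i')\big)\Big|=O\big(\sqrt{d/k}\big).
\]
The last step is the Rademacher bound for VC classes \cite[Section~8.3]{Ver}, applied separately to the $x_i$ and the $x_i'$. By symmetrization we obtain the following fact: for $k$ i.i.d.\ pairs from any distribution, the expected supremum over $D$ of the gap between the empirical and true means of $\Pi_D$ is $O(\sqrt{d/k})$.

Let $\Pi_D(S\times S)$ be the average over all $n^2$ pairs. Conditionally on $S$, the entries of $A$ are i.i.d. The fact and McDiarmid's inequality show that, with probability at least $1-\delta/2$,
\[
\sup_D|\Pi_D(A)-\Pi_D(S\times S)|=O\Big(\sqrt{(d+\ln(2/\delta))/m}\Big).
\]

Next let $\Pi_D'$ be the average over pairs of distinct indices. It differs from $\Pi_D(S\times S)$ by at most $1/n$. Following Hoeffding \cite{Hoe}, write $\Pi_D'$ as the average, over all permutations of $S$, of the mean of $\Pi_D$ on $\lfloor n/2\rfloor$ disjoint consecutive pairs. For each permutation those pairs are i.i.d. So Jensen's inequality and the fact give $\E\sup_D|\Pi_D'-\Pi_D(\cP)|=O(\sqrt{d/n})$. Changing one example moves this supremum by at most $2/n$. By McDiarmid's inequality, with probability at least $1-\delta/2$ it is $O(\sqrt{(d+\ln(2/\delta))/n})$. The triangle inequality completes the proof.\qed

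\end{document}
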